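# Uniform k-partitions for arbitrary inner measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-partition of an $m\times k$ matrix distributes the entries of each row among $k$ columns, one to each. We ask how nearly equal the columns can be made when they are evaluated by an arbitrary real function $f$. If replacing one entry changes $f$ by at most $d$, we prove that some $k$-partition has column values differing by at most $d$. This holds for all $m$ and $k$, needs neither additivity nor monotonicity, and is best possible.

The same bound holds under any matroid constraint at the price of two elements per column: a matroid with $k$ disjoint bases of size $m\ge3$ has $k$ disjoint independent sets of size $m-2$ whose values differ by at most the largest effect of one exchange. Size $m-1$ is possible when $k$ is a prime power. For matrices we also give an algorithm, which is polynomial for each fixed $k$ and quasi-polynomial when $k$ is a power of two.

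**Key words:** Partition, matrix permutation, matroids, equitability, fair division.

## 1 Introduction

Let $W$ be a matrix with $m$ rows, $k$ columns and $n=mk$ entries. Permuting the entries inside each row produces $k$ new columns, which form a *$k$-partition*. Dell'Olmo, Hansen, Pallottino and Storchi [1] evaluate each column by an *inner measure*, namely its minimum, maximum, range or sum, and study the complexity of the resulting optimization problems. Their most direct expression of uniformity is $\Delta$, the difference between the largest and the smallest inner measure.

We consider the question underlying that classification: how much uniformity can always be achieved, and for which inner measures? For the sum, the greedy methods of crew scheduling [2, 3] keep $\Delta$ within the largest range of a row. Such arguments use the fact that an exchange preserves the total of two columns. This fails for the length of a tour, the makespan of a set of lots or a standard deviation, where rebalancing two columns may move both away from all the others.

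Nevertheless, no property of the measure is needed. Let $d$ be the largest change in the inner measure caused by replacing one element. We prove the following.

- Every matrix has a $k$-partition with $\Delta\le d$, for every inner measure (Theorem 1).
- Every matroid with $k$ disjoint bases of size $m\ge3$ has $k$ disjoint independent sets of size $m-2$ with $\Delta\le d$, for every inner measure. If $k$ is a prime power, size $m-1$ can be obtained (Theorem 2).
- For matrices, the partition can be found with $n^{O(p_1+\dots+p_t)}$ operations and evaluations of the measure, where $k=p_1\cdots p_t$ is the factorization into primes (Theorem 3).

For additive measures, Bérczi, Liu, Reis and Tarnawski [4], building on [5], balance the bases of any matroid to within the largest weight. For non-additive measures, the discrepancy bounds of [6, 7] concern unconstrained partitions with $k$ a prime or a prime power. The preprint [8] treats arbitrary valuations under the constraint of equal sizes, where the remaining open case has different valuations and $k$ not a prime power. We therefore claim no novelty for the equal-size consequence of Theorem 1.

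For row and matroid constraints, the closest result that we know is due to Barman [9]. For a nonnegative set function with marginal values bounded by 1, he obtains $k$ parts of size $m$ and rank at least $m/2$. Their values agree up to a factor $1+\eta$ and an additive term $O(\log n\log k/\eta)$. In a matrix, this means that each part meets at least half of the rows. Theorem 1 meets every row, with the optimal error. Theorem 2 gives, in every matroid, parts of size $m$ and rank at least $m-2$ whose values differ by at most 6.

Several ideas come from earlier work. The induction in Section 3 is a discrete counterpart of the argument of Yamabe and Yujobô [10] for functions on a sphere. Passing from the factors of $k$ to $k$ through a separation property is the method of Akopyan, Avvakumov and Karasev [11]. Other sources are named where they are used.

Section 2 fixes the notation. Section 3 gives an elementary proof for matrices. Section 4 treats matroids and the algorithm, and Section 5 gives lower bounds. Open problems and applications follow in Sections 6 and 7.

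## 2 Notation and problem definition

Entries of $W$ are regarded as distinct objects. A *column* is any choice of one entry from each row, so it can be identified with a vector in $[k]^m$, where $[k]=\{1,\dots,k\}$. Let $H(m,k)$ be the graph on the columns in which two columns are adjacent if they differ in one row. A $k$-partition is a family of $k$ pairwise disjoint columns.

Let $G$ be any finite graph. An *inner measure* is a real function $f$ on its vertices. Its *sensitivity* $d$ is the maximum of $|f(v)-f(v')|$ over adjacent vertices.

An *interval system* assigns a nonempty compact interval $I(v)$ to each vertex, so that the intervals of adjacent vertices intersect. A family of vertices is *uniform* if its intervals have a common point.

Every inner measure defines an interval system
$$I(v)=[f^-(v),f(v)],\tag{1}$$
where $f^-(v)$ is the least value of $f$ on $v$ and its neighbours. Indeed, the intervals of adjacent vertices $v,v'$ both contain $\min\{f(v),f(v')\}$. Any two members of a uniform family then satisfy
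$$f^-(v)\le f(v'),\qquad\text{and hence}\qquad f(v)-f(v')\le d.\tag{2}$$
Thus it suffices to find uniform families. Table 1 lists those that we obtain.

**Table 1:** uniform families of $k$ disjoint sets

| constraint | $k$ | size of each set | construction |
|---|---|---|---|
| one entry per row | $p_1\cdots p_t$ | $m$ | time $n^{O(p_1+\dots+p_t)}$ |
| matroid with $k$ disjoint bases of size $m$ | prime power | $m-1$ | existence only |
| matroid with $k$ disjoint bases of size $m$ | arbitrary | $m-2$ | existence only |

The inductions require a more flexible notion. Consider the *points* $(v,s)$, where $v$ is a vertex of $G$ and $s\in\{0,\dots,T\}$ is a *time*. Join $(v,s)$ to $(v,s+1)$, and to $(v',s)$ whenever $v'$ is adjacent to $v$. A *crossing* is a walk from time $0$ to time $T$. It may pause or move backwards in time.

A *sweep* is a sequence $Z=(Z_0,\dots,Z_T)$ of vertex sets, with $Z_0=Z_T=\emptyset$, such that every crossing contains a point $(v,s)$ with $v\in Z_s$. We identify $Z$ with the set of these points. The sweep is *slow* if consecutive sets differ in at most one vertex. In that case consecutive sets are nested.

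The *sign* $g_s(v)$ is $0$ if $v\in Z_s$. It is $+1$ if $(v,s)$ can be reached from time $0$ by a walk avoiding $Z$, and $-1$ otherwise. Then $g_0\equiv1$, $g_T\equiv-1$, and the sign is constant on every connected set of points that avoids $Z$.

**Lemma 1:** Every interval system has a slow sweep all of whose nonempty sets are uniform.

**Proof:** Sort all the endpoints, placing left endpoints before right endpoints in case of ties. At time $s$, call a vertex *waiting*, *active* or *finished* according as zero, one or two of its endpoints are among the first $s$. Let $Z_s$ consist of the active vertices. Their intervals contain the $s$-th endpoint, and consecutive sets differ in one vertex.

A crossing starts at a waiting point and ends at a finished one. These two kinds of points are never adjacent: a time step passes only one endpoint, and at a fixed time a waiting and a finished vertex have disjoint intervals. So every crossing meets $Z$. □

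## 3 Partitions obtained by removing one column

We move one column inside a sweep and observe the entries that it leaves unused. These form a matrix with $k-1$ columns, which inherits a sweep. We first show how to make an inherited sweep slow.

**Lemma 2:** Let $Z$ be a sweep of $H(m,k)$. Suppose that, for each $s$, either $Z_s$ and $Z_{s+1}$ are nested, or all columns in their symmetric difference share an entry. Then there is a slow sweep such that every $k$-partition contained in one of its sets is contained in some $Z_s$.

**Proof:** Pass from $Z_s$ to $Z_s\cup Z_{s+1}$ by adding one column at a time, and assign the old time $s$ to these sets. Repeat the union, pass to $Z_{s+1}$ by deleting one column at a time, and assign the old time $s+1$ to these sets. Each new set contains the old set of its assigned time. A crossing avoiding the new sequence would therefore give a crossing avoiding $Z$. So the new sequence is a slow sweep.

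A $k$-partition in a new set lies in some $Z_s\cup Z_{s+1}$. If these two sets are nested, it lies in the larger one. Otherwise at most one of its columns belongs to their symmetric difference, and again it lies in one of them. □

The next lemma allows the removed column to move without leaving the sweep.

**Lemma 3:** If $Z$ is a slow sweep of a connected graph, then some connected component of the point set $Z$ is itself a slow sweep.

**Proof:** Call an edge between points a *boundary edge* if exactly one of its ends has sign $+1$. Its other end lies in $Z$. For a component $K$ of $Z$, let $\partial K$ be the set of boundary edges with an end in $K$.

Consider the square formed by two adjacent vertices $v,v'$ at times $s,s+1$. Since $Z$ is slow, one of the two vertices, say $v'$, belongs to both or to neither of $Z_s,Z_{s+1}$. In either case, all the corners that lie in $Z$ belong to one component. The square has an even number of boundary edges. Hence it has an even number of edges in each $\partial K$.

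Let $\varphi_K(v,s)$ be the parity of the number of edges of $\partial K$ on the path $(v,0),(v,1),\dots,(v,s)$. There are no boundary edges within time $0$. Summing over the squares below an edge therefore shows that $\varphi_K$ changes across an edge exactly when that edge belongs to $\partial K$.

There are no boundary edges within time $T$ either. As the graph is connected, each $\varphi_K$ is constant at time $T$. A path $(v,0),\dots,(v,T)$ has an odd number of boundary edges, so this constant equals $1$ for some $K$. Every crossing then uses an edge of $\partial K$, and so meets $K$.

Finally, if $v\in Z_s\cap Z_{s+1}$, then $(v,s)$ and $(v,s+1)$ lie in the same component. Thus $K$ is slow. □

**Lemma 4:** In every slow sweep of $H(m,k)$, some set contains a $k$-partition.

**Proof:** We use induction on $k$. For $k=1$ the graph has one vertex, and the statement follows from the definition of a sweep.

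Let $k\ge2$. By Lemma 3 we may assume that $Z$ is connected. Let $a$ and $b$ be the first and last times at which it is nonempty. Choose a walk $(P_t,s_t)$, $t=1,\dots,\ell$, inside $Z$, with $s_1=a$ and $s_\ell=b$. Extend it by
$$(P_0,s_0)=(P_1,a-1),\qquad (P_{\ell+1},s_{\ell+1})=(P_\ell,b+1).$$

Arrange the entries outside $P_t$ in an $m\times(k-1)$ matrix $X_t$, keeping each entry in its row. Choose $X_0$ arbitrarily. Whenever the moving column takes a new entry, put the released entry in the vacated position. Each step then changes the time or one position of $X_t$, but not both.

For $c\in[k-1]^m$, let $X_t[c]$ be the column that $c$ selects from $X_t$, and put
$$Z'_t=\{c:\ X_t[c]\in Z_{s_t}\}.$$
The sets $Z'_0$ and $Z'_{\ell+1}$ are empty. The map $(c,t)\mapsto(X_t[c],s_t)$ sends adjacent points to adjacent or equal points. A crossing avoiding $Z'$ would thus give a walk from time $a-1$ to time $b+1$ avoiding $Z$. Since $Z$ has no points outside the times $a,\dots,b$, this walk would extend to a crossing avoiding $Z$. Hence $Z'$ is a sweep of $H(m,k-1)$.

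When the time changes, $Z'_t$ and $Z'_{t+1}$ are nested. When a position of $X_t$ changes, every vector in their symmetric difference selects that position. By Lemma 2 and the induction hypothesis, some $Z'_t$ contains a $(k-1)$-partition, and necessarily $1\le t\le\ell$. The corresponding columns of $X_t$, together with $P_t$, form a $k$-partition in $Z_{s_t}$. □

Lemmas 1 and 4, together with (2), prove the first result.

**Theorem 1:** For all $m,k\ge1$, every interval system on $H(m,k)$ has a uniform $k$-partition. In particular, for every inner measure $f$ there is a $k$-partition $C_1,\dots,C_k$ with $f^-(C_j)\le f(C_h)$ for all $j,h$, and therefore with $\Delta\le d$.

## 4 Partitions obtained by factoring k

The preceding proof uses the fact that the complement of a column is again a matrix, and it involves exponentially many columns. To treat matroids, and to obtain an algorithm, we instead split the elements into blocks, one factor of $k$ at a time.

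### 4.1 Topological tools

Let $q$ be a power of a prime $p$, and let $\Gamma$ be the elementary abelian group of order $q$. It permutes $q$ indices by its regular action. Homology and cohomology have coefficients in $\mathbb F_p$, and $H^*_\Gamma$ denotes Borel equivariant cohomology.

Write $\mathbb R^q=V_0\oplus\mathbb R$, where $V_0$ consists of the vectors with sum zero and the last coordinate is the mean. Let $V$ be $V_0$ or $V_0\oplus V_0$, and put $D=\dim V$. We use three known facts. For the first two, see [12].

- **(T1)** The Euler class $e\in H^D(B\Gamma)$ of $V$ is nonzero, because $V$ has no nonzero fixed vector. The space $S=(V\oplus\mathbb R)\setminus\{0\}$ is equivariantly homotopy equivalent to the one-point compactification of $V$. The Thom class therefore gives a class $\mu\in H^D_\Gamma(S)$ that restricts to $0$ at $(0,1)$ and to $e$ at $(0,-1)$.
- **(T2)** If a $\Gamma$-complex $Q$ has $\tilde H_i(Q)=0$ for all $i\le D$, then $H^D(B\Gamma)\to H^D_\Gamma(Q)$ is an isomorphism.
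- **(T3)** If $q=p$ and $Q$ is the space of $p$-tuples of distinct points in the plane, then $H^{p-1}(B\Gamma)\to H^{p-1}_\Gamma(Q)$ is injective [13, Theorem 6.1].

Let $\Phi:Q\to S$ be equivariant. If its last coordinate is everywhere positive, then $\Phi$ is linearly homotopic to the constant $(0,1)$, so $\Phi^*\mu=0$. If that coordinate is everywhere negative, then $\Phi^*\mu$ is the image of $e$.

### 4.2 Columns that are independent in a matroid

We first show that a little slack makes the space of feasible splittings highly connected. The lemma belongs to the family of topological Hall theorems of Aharoni and Berger [14], and is a case of the higher-connectivity versions studied by Wdowinski [15]. We include a proof.

**Lemma 5:** Let two matroids $M',M''$ have a common independent set of size $\nu$, and let $\kappa\ge1$. Order by inclusion the sets that are independent in $M'$ and have rank at least $\kappa$ in $M''$. The order complex of this poset has $\tilde H_i=0$ for all $i\le\nu-\kappa-1$.

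**Proof:** Let $P$ be the geometric independence complex of $M'$. For a nonempty family $\mathcal F$ of flats of $M''$, let $O(\mathcal F)$ be the open set of points of $P$ whose support is contained in no member of $\mathcal F$. We claim that, if all members have rank at most $\ell$, then
$$\tilde H_i(O(\mathcal F))=0\qquad\text{for } i\le\nu-\ell-2.\tag{3}$$
We use induction on $\ell$, and then on $|\mathcal F|$.

If $\mathcal F=\{F\}$, then $O(\mathcal F)$ deformation retracts onto the independence complex of $M'\setminus F$. This matroid has rank at least $\nu-\ell$, because the common independent set has at most $\ell$ elements in $F$. The independence complex of a matroid of rank $r$ has no reduced homology below degree $r-1$ [16], so (3) follows. This case includes $\ell=0$, where there is only one flat.

Otherwise we may assume that no member contains another. Choose $F\in\mathcal F$ and let $\mathcal F'=\mathcal F\setminus\{F\}$. Then
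$$O(\mathcal F')\cap O(\{F\})=O(\mathcal F),\qquad O(\mathcal F')\cup O(\{F\})=O(\{F\cap F':F'\in\mathcal F'\}).$$
Each $F\cap F'$ is a flat properly contained in $F$, so it has rank at most $\ell-1$. For $i\le\nu-\ell-2$, induction shows that $\tilde H_{i+1}$ vanishes on the union and that $\tilde H_i$ vanishes on both open sets. The Mayer–Vietoris sequence gives (3).

Now take all flats of rank at most $\kappa-1$. The resulting open set consists of the points whose support has rank at least $\kappa$. In the barycentric subdivision of $P$, it deformation retracts onto the required order complex. □

Fix a matroid $M$ on a finite set $E$ and an integer $\rho\ge1$. Let $H(M,\rho)$ be the graph on the independent sets of size $\rho$, in which two sets are adjacent if they differ by one exchange. Fix a slow sweep $Z$ of this graph.

For $X\subseteq E$, let $r_b(X)$ be the largest size of a union of $b$ independent subsets of $X$. By the matroid union theorem, $r_b$ is the rank function of a matroid $M_b$. Put
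$$Z^b_s=\{X\subseteq E:\ X\text{ contains }b\text{ pairwise disjoint members of }Z_s\}.$$
Let $G(b,\tau)$ be the graph on the sets $X$ with $r_b(X)\ge\tau$, in which adjacent sets differ by adding or deleting one element. We say that $\tau$ *suffices for* $b$ if $Z^b$, restricted to $G(b,\tau)$, is a sweep.

The value $\rho$ suffices for $1$. To see this, maintain an independent $\rho$-subset of the current set along a crossing of $G(1,\rho)$. If one of its elements is deleted, the augmentation axiom supplies a replacement. This produces a crossing of $H(M,\rho)$, which must meet $Z$.

**Lemma 6:** If the integer $\tau\ge1$ suffices for $a$, and $q$ is a prime power, then $q(\tau+1)$ suffices for $qa$.

**Proof:** Put $\kappa=q(\tau-1)+1$. For a set $X$ with $r_{qa}(X)\ge q(\tau+1)$, consider the tuples $(Y_1,\dots,Y_q)$ of pairwise disjoint subsets of $X$ such that
$$r_a(Y_1)+\dots+r_a(Y_q)\ge\kappa.\tag{4}$$
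Order them by componentwise inclusion, and let $Q(X)$ be the order complex. The group $\Gamma$ acts by permuting the components.

Apply Lemma 5 on the ground set $X\times[q]$. The first matroid allows at most one copy of each element, and the second is the direct sum of $q$ copies of $M_a|X$. They have a common independent set of size $r_{qa}(X)$. Since $q(\tau+1)-\kappa-1=2(q-1)$, we obtain
$$\tilde H_i(Q(X))=0\qquad\text{for } i\le2(q-1).\tag{5}$$

We next define test maps. The auxiliary function $h$ below follows the constraint method of [17].

- If $r_a(Y)\ge\tau$, put $h(Y)=0$ and let $g_s(Y)$ be the sign for the sweep $Z^a$ of $G(a,\tau)$.
- Otherwise put $h(Y)=1$ and $g_s(Y)=1-2s/T$.

Interpolate $g_\theta$ linearly between integer times. Let $\Phi_\theta:Q(X)\to V_0\oplus\mathbb R^q$ be linear on simplices, with vertex values
$$\Phi_\theta(Y_1,\dots,Y_q)=\Big(\operatorname{pr}\big(h(Y_j)\big)_{j},\ \big(g_\theta(Y_j)\big)_{j}\Big),$$
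where $\operatorname{pr}$ is the orthogonal projection onto $V_0$. This map is equivariant. We claim that
$$\Phi_\theta\text{ has a zero on }Q(X)\ \Longrightarrow\ X\in Z^{qa}_{\lfloor\theta\rfloor}\cup Z^{qa}_{\lceil\theta\rceil}.\tag{6}$$

Let a zero lie in the relative interior of the simplex $Y^0<\dots<Y^\ell$. By (4), some index $j$ has $r_a(Y^0_j)\ge\tau$, so $h$ vanishes on the $j$-th components of the whole chain. At the zero, the $q$ weighted averages of $h$ are equal, so they all vanish. The weight of $Y^0$ is positive. Hence $r_a(Y^0_j)\ge\tau$ for every $j$.

For each $j$, the sets between $Y^0_j$ and $Y^\ell_j$ now form a connected subgraph of $G(a,\tau)$. If this subgraph avoided $Z^a$ at both times $\lfloor\theta\rfloor$ and $\lceil\theta\rceil$, its sign would be constant there, and the corresponding coordinate of $\Phi_\theta$ would be $\pm1$. Thus each $Y^\ell_j$ contains $a$ disjoint members of $Z_{\lfloor\theta\rfloor}\cup Z_{\lceil\theta\rceil}$. This union equals one of its two terms, because $Z$ is slow. The sets $Y^\ell_j$ are disjoint, which proves (6).

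Suppose now that a crossing $(X_t,s_t)$ of $G(qa,q(\tau+1))$ avoids $Z^{qa}$. Take $V=V_0\oplus V_0$, so that $D=2(q-1)$. By (6), $\Phi_{s_t}$ maps $Q(X_t)$ into $S$. By (5) and (T2), the class $\Phi_{s_t}^*\mu$ is the image of a unique $\gamma_t\in H^D(B\Gamma)$.

If a step changes the time, (6) gives an equivariant homotopy within $S$, so $\gamma_t=\gamma_{t+1}$. If it changes the set, one complex is contained in the other and the two maps agree on it, so again $\gamma_t=\gamma_{t+1}$. But $g_0\equiv1$ and $g_T\equiv-1$. The first class is therefore $0$ and the last is $e\ne0$, a contradiction. □

**Theorem 2:** Let $\rho\ge1$, and suppose that $M$ has $k$ disjoint independent sets of size $\rho+2$. Then every interval system on $H(M,\rho)$ has a uniform family of $k$ pairwise disjoint sets. In particular, every inner measure of sensitivity $d$ on $H(M,\rho)$ has $\Delta\le d$ on some $k$ disjoint independent sets of size $\rho$. If $k$ is a prime power, $\rho+2$ can be replaced by $\rho+1$.

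**Proof:** Take $Z$ from Lemma 1, and write $k=q_1\cdots q_t$ as a product of prime powers. Put $\tau_0=\rho$ and $\tau_i=q_i(\tau_{i-1}+1)$. By Lemma 6, $\tau_t$ suffices for $k$. For $k\ge2$,
$$\tau_t=k\Big(\rho+1+\frac1{q_1}+\dots+\frac1{q_1\cdots q_{t-1}}\Big)<k(\rho+2),$$
and $\tau_t=k(\rho+1)$ when $t=1$. The hypothesis therefore makes $E$ a vertex of $G(k,\tau_t)$. The crossing $(E,0),\dots,(E,T)$ meets $Z^k$, so some $Z_s$ contains $k$ disjoint sets. The case $k=1$ is immediate. □

### 4.3 A polynomial algorithm for matrices with fixed k

We return to matrices and show that a small search space always contains a solution. Call a $p$-partition $c^1,\dots,c^p$ of $H(N,p)$ *linear* if there are $x,y\in\mathbb R^p$ with the following property: in every row $i$, the *scores* $x_j+iy_j$ are distinct, and $c^j_i$ is the rank of the $j$-th score among them.

**Lemma 7:** Let $p$ be prime and $N\ge2$. In every slow sweep of $H(N,p)$, some set contains a linear $p$-partition.

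**Proof:** We equalize expected signs, as is done for values in [6, 7], and then round along a forest, in the spirit of [18].

*Choice of the scores.* Take $V=V_0$. The action in (T3) is free, and a nonzero cohomology class over a field is nonzero on some compact subset. So there is a compact invariant set $\Omega$ of configurations $\omega=((\alpha_j,\beta_j))_{j\in[p]}$ on which the image of $e$ is nonzero. After scaling, any two points of a configuration in $\Omega$ differ by at least $1$ in some coordinate. Put
$$y_j=(N+1)^{\beta_j},\qquad x_j=R\alpha_j,\qquad\text{where } R>pN\max_{\Omega,\,j}y_j.$$

A *tie* consists of a row and a maximal set of at least two indices with equal scores in that row. We claim that, for every $\omega\in\Omega$, the incidence graph of indices and ties is a forest.

Suppose that a cycle visits the indices $j_1,\dots,j_\ell$, where $j_t$ and $j_{t+1}$ are tied in row $i_t$ and subscripts are cyclic. Then $i_t\ne i_{t-1}$, and adding the equalities of scores gives
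$$\sum_t(i_t-i_{t-1})\,y_{j_t}=0.$$
By the choice of $R$, the $\alpha$'s on the cycle differ by less than $1$. Their $\beta$'s therefore differ pairwise by at least $1$. Let $y^*$ be the largest $y$ on the cycle. Its term has absolute value at least $y^*$, while the other terms total at most $(N-1)y^*/N$ in absolute value. This contradiction proves the claim.

*Equalizing expectations.* Add independent uniform variables from $[0,\eta]$ to all the scores, and rank them in each row. This gives a random partition $c^1,\dots,c^p$. Let $g_\theta$ be the sign of the sweep, interpolated linearly in time. The map
$$(\omega,\theta)\mapsto\big(\mathbb E\,g_\theta(c^j)\big)_{j\in[p]}$$
is continuous and equivariant. It equals $(1,\dots,1)$ at time $0$ and $(-1,\dots,-1)$ at time $T$. By (T1) and the choice of $\Omega$, it has a zero $(\omega_\eta,\theta_\eta)$.

Pass to a sequence $\eta\to0$ along which $\omega_\eta\to\omega^*$. Fix an $\eta$ in this sequence so small that the random partition respects every strict inequality between the scores of $\omega^*$. The random choices then only order the ties of $\omega^*$. Put $s=\lfloor\theta_\eta\rfloor$, and note that $s<T$.

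*Rounding.* The support $B_j$ of $c^j$ is a product of subsets of $[p]$, and so is connected. The signs $g_s$ and $g_{s+1}$ differ on at most one column. That column belongs to at most one $B_j$, since otherwise two indices would be tied in every row, giving a cycle. If such an index exists, make it the root of its tree in the forest of $\omega^*$. Root the other trees at arbitrary indices.

For a root $j$, the set $B_j$ meets $Z_s$. Otherwise $g_s$ would be a nonzero constant on $B_j$, and $g_{s+1}$ would never have the opposite sign there. Since $\theta_\eta<s+1$, the expectation could not vanish.

For any other index $j$, we have $\mathbb E\,g_s(c^j)=0$. Fix one coordinate at any value in its support. The resulting slice of $B_j$ meets $Z_s$. Otherwise the slice, being connected, has constant sign, say $+1$. Every other member of $B_j$ is adjacent to a member of the slice and so has nonnegative sign. This would make the expectation positive.

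Now proceed from the roots. Each root selects a column in $B_j\cap Z_s$. For each tie below an index already treated, choose an ordering of positive probability that gives this index its selected entry. Every other index in the tie now has one prescribed coordinate, and selects a member of $Z_s$ in the corresponding slice. As there are no cycles, this yields a $p$-partition in $Z_s$.

Finally, proceeding from the roots again, choose numbers $\xi_j$ that realize the selected ordering in every tie. For small $\varepsilon>0$, the vectors $x(\omega^*)+\varepsilon\xi$ and $y(\omega^*)$ show that the partition is linear. □

Assume that $m\ge2$, since for $m=1$ there is only one partition. A *$b$-array* is an $m\times b$ matrix whose $i$-th row consists of distinct entries from row $i$ of $W$. Two arrays are adjacent if they differ in one position.

For $b>1$, write $b=pa$, where $p$ is the least prime factor of $b$. Cut each row of a $b$-array $X$ into $a$ segments of length $p$. A vector $c\in[p]^{ma}$ selects one entry from each segment, and thus defines an $a$-array $X[c]$. Consider the following test.

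```
Procedure Split(X, λ):
  begin
    if X has one column then return (λ ∈ I(X));
    for each linear p-partition c¹, …, cᵖ of H(ma, p) do
      if Split(X[cʲ], λ) for every j = 1, …, p then return true;
    return false
  end.
```

**Theorem 3:** Let $k=p_1\cdots p_t\ge2$, with the primes repeated according to multiplicity. For every inner measure $f$ on $H(m,k)$, a $k$-partition as in Theorem 1 can be found with $n^{O(p_1+\dots+p_t)}$ operations and evaluations of $f$. This is $n^{O(k)}$ in general and $n^{O(\log k)}$ when $k$ is a power of two.

**Proof:** Take $Z$ from Lemma 1 for the intervals (1). Let $A^b_s$ be the set of $b$-arrays accepted when the test $\lambda\in I(X)$ is replaced by $X\in Z_s$. We show by induction that $A^b$ is a sweep of the graph of $b$-arrays. For $b=1$ it is $Z$.

Let $b=pa$, and let $(X_i,s_i)$ be a crossing. Put
$$Z'_i=\{c\in[p]^{ma}:\ X_i[c]\in A^a_{s_i}\}.$$
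The map $(c,i)\mapsto(X_i[c],s_i)$ sends crossings to crossings, so $Z'$ is a sweep. Consecutive sets are nested when the time changes. When the array changes, they differ only in vectors selecting the changed position. By Lemmas 2 and 7, some $Z'_i$ contains a linear partition. This means that $X_i\in A^b_{s_i}$, as required.

It follows that $W\in A^k_s$ for some $s$. Hence $\mathit{Split}(W,\lambda)$ succeeds for some $\lambda$. We may take $\lambda$ to be the largest left endpoint among the intervals of the $k$ columns found.

The linear partitions of $H(N,p)$ correspond to the cells of an arrangement of $N\binom p2$ hyperplanes in $\mathbb R^{2p}$. There are $(Np)^{O(p)}$ cells. They can be listed in that time by inserting the hyperplanes successively and using linear programming. Since $Np\le n$ in every call, the full recursion tree has $n^{O(p_1+\dots+p_t)}$ nodes, and it does not depend on $\lambda$.

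The interval at each leaf requires at most $n$ evaluations of $f$. Trying all left endpoints of these intervals, and recording the successful choices, gives the stated bound. □

## 5 Lower bounds

The error $d$ is optimal for matrices, both as an existence bound and as an efficient additive guarantee.

**Theorem 4:** Let $m,k\ge2$. There is an inner measure of sensitivity $1$ for which every $k$-partition has $\Delta=1$. Moreover, consider a deterministic algorithm that accesses $f$ only by evaluations. If it minimizes $\Delta$ with additive error less than $1$ for all measures of sensitivity $1$, it needs at least $k^{m-1}-1$ evaluations in the worst case.

**Proof:** Let $f_0$ equal $1$ on the columns containing the entry $w_{11}$, and $0$ on the others. Every $k$-partition has $\Delta=1$.

Suppose that the algorithm makes fewer than $k^{m-1}-1$ evaluations on $f_0$. Then some column $C$ containing $w_{11}$ is neither evaluated nor returned. Change its value to $0$. The sensitivity is still $1$, and the algorithm returns the same partition, with $\Delta=1$. But any partition containing $C$ now has $\Delta=0$. □

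## 6 On two open problems

We do not know whether Theorem 2 holds with no loss of elements. Already for $k=2$, this would imply a weak form of Gabow's exchange conjecture (see [4]): if the ground set is the union of two disjoint bases, then some complementary pair $(A,B)$ of bases can be transformed into $(B,A)$ by symmetric exchanges.

Indeed, suppose that no such pair exists. Consider the exchange graph on the bases whose complements are bases. Complementation pairs up its components and fixes none of them. Assign the values $+1$ and $-1$ to the two components of each pair, and $0$ to all other bases. This measure has sensitivity at most $1$, yet every partition into two bases has $\Delta=2$.

The second problem is whether the partition of Theorem 1 can be found in time polynomial in both $m$ and $k$. Large prime values of $k$ are the worst case for Theorem 3.

## 7 Applications

In the scheduling model of [1], each of $m$ facilities processes one of its $k$ lots every day. Theorem 1 allows the daily cost to be any function of the selected lots, such as their optimal makespan when they share resources. The daily costs can always be equalized to within the largest effect of replacing one lot. For example, if the durations at each facility span at most $w$, then the daily standard deviations can be made to differ by at most $w/\sqrt m$.

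Next, let items be divided into categories of arbitrary sizes, and let $k$ agents share a valuation $f$. Pad each category with fewer than $k$ dummy items, which $f$ ignores. Cut it into rows of length $k$, with its dummies in one row. Let $I(C)$ be the smallest interval containing $f(C)$ and all the values $f(C\setminus\{x\})$. The intervals of adjacent columns both contain the value of their intersection.

Theorem 1 therefore gives a complete allocation that splits every category as evenly as possible. Any envy disappears after removing at most one item from each of the two bundles concerned. If $f$ is nondecreasing, it is enough to remove one item from the envied bundle, so the allocation is envy-free up to one good.

For a routing example, take $m$ districts of $k$ customers each in a metric space. Let $f$ be the length of a shortest tour from a depot through the selected customers. There are $k$ tours, each serving one customer per district and together serving everyone, such that each tour becomes no longer than any other once a suitable customer is dropped and the route is reoptimized.

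Finally, let the ground set of a matroid be the union of $k$ disjoint bases of size $m\ge3$. Let $f$ be any set function with $|f(X\cup\{x\})-f(X)|\le1$. One exchange changes $f$ by at most $2$, so Theorem 2 gives $k$ disjoint independent sets of size $m-2$ whose values differ by at most $2$. Add two of the remaining elements to each. This gives a complete partition into sets of size $m$ and rank at least $m-2$ whose values differ by at most $6$, which is the improvement on [9] stated in the Introduction.

## 8 Conclusions

Uniformity up to one replacement is attainable for every inner measure on the columns of a matrix and for every number of columns. The bound is sharp, and it can be reached in polynomial time for each fixed $k$. The existence statement extends to all matroids if each basis may fall two elements short, or one element short when $k$ is a prime power. Removing this loss, and finding a polynomial algorithm for unbounded $k$, are left open.
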